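\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Del}{Del}
\DeclareMathOperator{\Str}{Str}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Truth Table Invariant CADs of Size \\ Doubly Exponential Only in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many cells a truth table invariant cylindrical algebraic decomposition (TTICAD) of $\R^n$ needs when each of its $t$ quantifier free formulae holds only on a set of real dimension at most $k<n$. We give a projection operator which acts on varieties and is valid at every level, with no assumption of well-orientedness, primitivity or general position. If each formula involves at most $m$ polynomials of degree at most $d$ then it yields a TTICAD with $(2tmd)^{O(n2^k)}$ cells, in singly exponential time for fixed $k$. If the dimension bound is enforced by equational constraints, and $m$ counts only the other polynomials, then the worst-case size of a smallest TTICAD is $(td^{n-k})^{2^k}(td^{n-k}+md)^{2^k-1}$, up to factors depending only on $n$.
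\end{abstract}

\section{Introduction}
\label{sec:intro}

Cylindrical algebraic decomposition (CAD) is the standard general method for working with real polynomial constraints, and its output can be doubly exponential in the number of variables \cite{DH88,BD07}. Many problems contain equations which confine their solutions to a small part of the space. Bradford, Davenport, England, McCallum and Wilson \cite{BDEMW13} showed how to use this for a list of formulae, by building a CAD on whose cells only the truth values of the formulae need be constant. Their main theorem uses one equation from each formula and applies to the first projection only. The resulting algorithm fails on input which is not well oriented.

We prove a projection theorem which uses all the equations of every formula, applies at every level, and has no exceptional input. The decompositions it produces have size doubly exponential only in the dimension of the solution sets. For formulae with equational constraints we also prove a lower bound, valid for every TTICAD however it is built, which matches up to a factor depending only on the number of variables.

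\subsection{Background on CAD}

We fix the ordering $x_1\prec\cdots\prec x_n$ and never change coordinates. A {\em QFF} is a Boolean combination of sign conditions on integral polynomials in these variables. Degrees are total degrees unless a variable is named.

Continuous semi-algebraic functions $\theta_1<\cdots<\theta_r$ (with $r\ge0$) on a connected semi-algebraic set $c\subseteq\R^{j-1}$ divide $c\times\R$ into a {\em stack}. Its cells are the graphs of the functions ({\em sections}) and the $r+1$ remaining bands ({\em sectors}). A CAD of $\R^j$ consists of a stack over each cell of a CAD of $\R^{j-1}$, called the {\em induced} CAD, starting from the point $\R^0$. Collins \cite{Collins75} computes one by {\em projection}, which eliminates the variables in turn, followed by {\em lifting}, which builds the stacks from sample points.

An {\em equational constraint} (EC) of a QFF is an equation that it implies. A polynomial is {\em nullified} where all its coefficients in the last variable vanish, and the various {\em well-orientedness} conditions restrict where this may happen. The work closest to ours is the following.
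\begin{enumerate}
\item McCallum \cite{McC99,McC01} validated reduced projection for one formula with ECs. This was extended to lists in \cite{BDEMW13}, and to lists in which some formulae have no EC in \cite{BDEMW16}, both times for the first projection and well-oriented input.
\item England, Bradford and Davenport \cite{EBD20} gave cell count estimates doubly exponential in $n-\ell$ for one formula with $\ell$ ECs. The ECs must be primitive, with the top $\ell$ variables as their main variables, and the input must be well oriented. Davenport and England \cite{DE16}, motivated by the dimension-dependent Gr\"obner basis bounds of \cite{MR13}, identify primitivity as the substantial restriction. They also note that the theory for lists had not been taken beyond the first projection.
\item Davenport, Nair, Sankaran and Uncu \cite{DNSU23} handle a nullified EC by returning to an unreduced projection where it is nullified. Recent papers reduce the second projection further under extra hypotheses \cite{DEM26}, and strengthen the theory of order-invariance \cite{MBM27}.
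\item Several methods work with systems of equations rather than single polynomials: discriminant varieties \cite{LR07}, delineability of varieties \cite{MB09}, regular chains \cite{CMXY09} and Chen's geometric CAD \cite{Chen23}. In particular, the regular chains algorithm of \cite{BCDEMW14} already builds a TTICAD for any input and can use several ECs. We are not aware of bounds like those below for these methods.
\item Gabrielov and Vorobjov \cite{GV01} bound cylindrical decompositions of sub-Pfaffian sets in terms of their dimension. They allow a linear change of coordinates, and the exponent of the degree in their bound is still exponential in $n$.
\end{enumerate}

\subsection{TTICAD and Dimension}
\label{subsec:main}

Following \cite{BDEMW13}, a {\em TTICAD} for a list of QFFs $\Phi=\{\phi_i\}_{i=1}^t$ is a CAD of $\R^n$ in which the solution set of every $\phi_i$ is a union of cells.

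A {\em variety} is the zero set $\V(F)\subseteq\C^j$ of a set $F$ of rational polynomials. Irreducibility and components are taken over $\Q$. An irreducible variety has pure dimension, and its proper subvarieties have smaller dimension. The {\em degree} of a variety is the sum of the degrees of its components, of all dimensions.

\begin{definition}
A {\em carrier} for a QFF is a variety in $\C^n$ which contains all its real solutions.
\end{definition}

Any collection of ECs defines a carrier. The setting of \cite{BDEMW13} is that in which every carrier is a hypersurface.

\begin{definition}\label{def:format}
Let $t,m,d\ge1$. A list has {\em format} $(t,m,d,k)$ if it consists of at most $t$ QFFs, each of the form $f_1=0\land\cdots\land f_s=0\land\psi$. Here $s$ is arbitrary, the common real zeros of $f_1,\dots,f_s$ form a set of dimension at most $k$, the QFF $\psi$ involves at most $m$ polynomials, and all degrees are at most $d$.
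\end{definition}

\begin{theorem}\label{thm:main}
Let $0\le k<n$.
\begin{enumerate}[label=(\roman*)]
\item Suppose the $\phi_i$ have carriers of dimension at most $k$ whose degrees sum to at most $D$, where $D\ge1$. Suppose the degrees of the polynomials in any one $\phi_i$ sum to at most $\mu$. Then Algorithm \ref{alg} returns a TTICAD for $\Phi$ whose number of cells is at most
\begin{equation}\label{eq:main}
(5n^2)^{2^{k+1}-1}\,D^{2^k}\,(D+\mu)^{2^k-1}.
\end{equation}
\item The maximum, over lists of format $(t,m,d,k)$, of the number of cells in a smallest TTICAD is
\[
\Theta\left((td^{n-k})^{2^k}\,(td^{n-k}+md)^{2^k-1}\right),
\]
with implied constants depending only on $n$. Algorithm \ref{alg} attains this bound.
\item Suppose each of $\phi_1,\dots,\phi_t$ involves at most $m$ polynomials of degree at most $d$, and has a solution set of real dimension at most $k$. Then a TTICAD with $(2tmd)^{O(n2^k)}$ cells can be computed from $\Phi$ and $k$ in $L^{O(1)}(2tmd)^{2^kn^{O(1)}}$ bit operations. Here $L$ is the length of the input and the implied constants are absolute.
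\end{enumerate}
\end{theorem}

For example, formulae carried by curves of total degree $D$ need only $O(n^6D^2(D+\mu))$ cells. Part (iii) requires no explicit ECs at all.

The classical doubly exponential examples can be written with many imprimitive ECs, and they define finite sets once their quantifiers are eliminated \cite{DE16}. This is consistent with Theorem \ref{thm:main}, because our $k$ refers to the quantifier free part, whose dimension in those examples grows linearly with $n$.

\subsection{Worked Example}
\label{subsec:ex1}

Take $x\prec y\prec z\prec w$, put $f:=x+yw$, and consider
\[
\phi:=\ f=0\ \land\ w-z>0\ \land\ w+z-2<0 .
\]
The EC is nullified along the $z$-axis of $\R^3$, so $\phi$ is not well oriented and the algorithm of \cite{BDEMW13} fails. Over that axis $\phi$ reads $z<w<2-z$, and so any TTICAD must divide the axis at $z=1$. The usual repair is to restore the resultant of the two inequality polynomials, which introduces the whole plane $z=1$. In Section \ref{subsec:ex2} our operator divides the axis using only a line. Keeping such extra objects low-dimensional is what leads to Theorem \ref{thm:main}.

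\section{Projection Operators}
\label{sec:proj}

\subsection{Degrees and Delineability}

We rely on two classical results. The first is usually stated over $\C$. The form below follows because the ideal of a variety defined over $\Q$ has a rational basis in each bounded degree.

\begin{theorem}[\cite{Heintz83}]\label{thm:heintz}
Let $X,Y\subseteq\C^j$ be varieties.
\begin{enumerate}[label=(\alph*)]
\item $\deg(X\cap Y)\le\deg X\cdot\deg Y$ (B\'ezout's inequality).
\item The Zariski closure of a coordinate projection of $X$ has degree at most $\deg X$, and $\deg(X\times\C)=\deg X$.
\item $X$ is defined by rational polynomials of degree at most $\deg X$.
\item If the degrees of the polynomials in a set $A$ sum to $\mu$, then at most $(1+\mu)^j$ sets have the form $\{g\in A\mid g(\xi)=0\}$ with $\xi\in\C^j$.
\end{enumerate}
\end{theorem}

We call a variety $Z\subseteq\C^j$ {\em delineable} on $c\subseteq\R^{j-1}$ if $Z\cap(c\times\R)$ is the union of the graphs of continuous functions $\theta_1<\cdots<\theta_r$ on $c$, with $r\ge0$. Borrowing a term used in \cite{DNSU23}, we call $Z$ a {\em curtain} over $c$ if $c\times\R\subseteq Z$.

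Let $q$ have degree $\nu\ge1$ in $x_j$, and write ${\rm lc}(q)$ for its leading coefficient in $x_j$. For $0\le r<\nu$ let ${\rm psc}_r(q)$ be the $r$th principal subresultant coefficient of $q$ and $\partial q/\partial x_j$. This is a determinant of order $2\nu-1-2r$ whose entries are integer multiples of coefficients of $q$, and ${\rm psc}_{\nu-1}(q)=\nu\,{\rm lc}(q)$.

\begin{theorem}[\cite{Collins75}]\label{thm:collins}
Let $c\subseteq\R^{j-1}$ be connected. Suppose that ${\rm lc}(q)\,{\rm psc}_r(q)$ has no zero on $c$, while ${\rm psc}_0(q),\dots,{\rm psc}_{r-1}(q)$ vanish throughout $c$. Then $\V(q)$ is delineable on $c$.
\end{theorem}

\subsection{A Projection Operator for Varieties}
\label{subsec:operator}

A {\em family} is a finite set $\cV$ of irreducible varieties in some $\C^j$. A subset of $\R^j$ is {\em $\cV$-invariant} if it is contained in every member of $\cV$ that it meets. We write $\deg_e\cV$ for the sum of the degrees of the members of dimension {\em at least} $e$. For a variety $X$, the notation $\deg_eX$ refers to the family of its components.

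Let $2\le j\le n$ and let $\pi:\C^j\to\C^{j-1}$ forget $x_j$. Let $Z\subseteq\C^j$ be irreducible, of dimension $s$ and degree $\delta$, and let $W$ be the Zariski closure of $\pi(Z)$. Since $W\times\C$ is irreducible, either $Z=W\times\C$ or $\dim W=s$. Using Theorem \ref{thm:heintz}(c), fix finitely many polynomials of degree at most $\delta$ which define $Z$, and let $q_Z$ be the sum of their squares. Its real zeros are the real points of $Z$. (We define $q_Z$ in the same way when $j=1$.)

Suppose that $\dim W=s$. Choose $I\subseteq\{1,\dots,j-1\}$ such that the $s$ variables $x_I$ form a transcendence basis for the function field of $W$, and hence for that of $Z$. For each $l\le j$ outside $I$, the closure of the projection of $Z$ to $(x_I,x_l)$-space is an irreducible hypersurface. Its irreducible equation $p_l(x_I,x_l)$ has degree at most $\delta$ and involves $x_l$. Put $p_l'=\partial p_l/\partial x_l$ and
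\begin{equation}\label{eq:B}
b:={\rm lc}(p_j)\prod_{l<j,\ l\notin I}p_l',\qquad
B:=\big(W\cap\V(b)\big)\ \cup\ \overline{\pi\big(Z\cap\V(p_j')\big)} .
\end{equation}
The set $B$ plays the role of a discriminant variety \cite{LR07}.

Inside $B$ we use subresultants, one component at a time, in the spirit of \cite{CMXY09}. Let $U\subseteq\C^{j-1}$ be an irreducible variety on which $q_Z$ is not identically nullified. Let $q_{Z,U}$ be $q_Z$ with its leading terms in $x_j$ deleted until the leading coefficient does not vanish identically on $U$. If $q_{Z,U}$ has degree $0$ in $x_j$, put $h_U:=q_{Z,U}$. Otherwise put
\[
h_U:={\rm lc}(q_{Z,U})\,{\rm psc}_r(q_{Z,U}),
\]
with $r$ least such that ${\rm psc}_r(q_{Z,U})$ does not vanish identically on $U$. In both cases $h_U$ does not vanish identically on $U$, and $\deg h_U\le4\delta\cdot2\delta=8\delta^2$.

\begin{definition}\label{def:proj}
If $Z=W\times\C$ let $\Str(Z)$ be empty. Otherwise let $\Str(Z)$ be the smallest family which contains
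\begin{itemize}
\item the components of $B$, and
\item with each member $U$ on which $q_Z$ is not identically nullified, the components of $U\cap\V(h_U)$.
\end{itemize}
Put $\Del(Z):=\{W\}\cup\Str(Z)$. For a family $\cV$ in $\C^j$, let $\cV^\times$ consist of $\cV$ and the components of all $V\cap V'$ with $V,V'\in\cV$. The {\em projection} of $\cV$ is
\[
\Proj(\cV):=\bigcup_{Z\in\cV^\times}\Del(Z).
\]
\end{definition}

Our results hold however $I$ and $q_Z$ are chosen. Cutting $W$ directly by subresultants would also be valid, but would give a bound of order $\delta^3$ for the degree of the first cut. Using $B$ lowers this to order $\delta^2$, which the exact exponents in Theorem \ref{thm:main} require.

\begin{lemma}\label{lem:strdeg}
The members of $\Str(Z)$ have dimension less than $s$. For $0\le e<s$ we have $\deg_e\Str(Z)\le\frac n7(8\delta^2)^{s-e}$.
\end{lemma}

\begin{proof}
We may assume $\dim W=s$. No $p_l'$ vanishes identically on $Z$, since it is a polynomial in $(x_I,x_l)$ which is not a multiple of $p_l$. Nor does ${\rm lc}(p_j)$, which is a non-zero polynomial in $x_I$. As $Z$ and $W$ are irreducible, both parts of $B$ have dimension less than $s$. In particular $B$ is empty if $s=0$.

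Let $s\ge1$. The polynomial $b$ has $j-s$ factors of degree at most $\delta$, so Theorem \ref{thm:heintz} gives $\deg B\le(j-s)\delta^2+\delta^2\le n\delta^2$. Hence the varieties reached from the components of $B$ by $r-1$ successive cuts have dimension at most $s-r$ and total degree at most $n\delta^2(8\delta^2)^{r-1}$. Summing this geometric series over $1\le r\le s-e$ gives the bound.
\end{proof}

\begin{lemma}\label{lem:del}
If $c\subseteq\R^{j-1}$ is connected and $\Del(Z)$-invariant, then $Z$ is delineable on $c$ or is a curtain over $c$.
\end{lemma}

\begin{proof}
If $c$ misses $W$ then $Z$ has no points over $c$. So let $c\subseteq W$. If $Z=W\times\C$ we have a curtain, so let $\dim W=s$.

Suppose first that $c$ meets $B$. Then $c$ lies in some member of $\Str(Z)$, and we choose such a member $U$ of least dimension. If $q_Z$ is identically nullified on $U$ then $Z$ is a curtain over $c$. Otherwise $h_U$ has no zero on $c$: a zero would place $c$ inside a component of $U\cap\V(h_U)$, which is a member of smaller dimension. Now $q_Z$ and $q_{Z,U}$ agree on $c\times\R$. If $q_{Z,U}=h_U$ has degree $0$ in $x_j$ then $Z$ has no real points over $c$. If it has positive degree then Theorem \ref{thm:collins} shows that $Z$ is delineable.

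Now suppose that $c$ misses $B$, and let $\alpha\in c$. Since $b(\alpha)\ne0$, the implicit function theorem shows that the equations $p_l=0$ (for $l<j$, $l\notin I$) define near $\alpha$ a connected complex manifold of dimension $s$, with coordinates $x_I$. Locally $W$ is an analytic subset of this manifold, of the same dimension, so the two coincide near $\alpha$.

Let $y\in\C$ satisfy $(\alpha,y)\in Z$. Then $p_j'(\alpha,y)\ne0$, because $\alpha\notin B$. The same argument shows that near $(\alpha,y)$ the variety $Z$ coincides with the manifold defined by all the $p_l$, including $p_j$. So near this point $Z$ is the graph of a holomorphic function $\eta_y$ on a neighbourhood of $\alpha$ in $W$. If $y$ is real then $\eta_y$ is real at real points near $\alpha$, since $Z$ is stable under conjugation. If $y$ is not real then neither are the values of $\eta_y$ near $\alpha$.

As ${\rm lc}(p_j)(\alpha)\ne0$, there are finitely many such $y$, and the fibres of $Z$ over points near $\alpha$ are uniformly bounded. Since $Z$ is closed, all its points over a small enough neighbourhood of $\alpha$ therefore lie on the graphs of the $\eta_y$, which are disjoint there. Hence the number of real points of $Z$ over a point of $c$ is locally constant, and these points, taken in increasing order, vary continuously. As $c$ is connected, $Z$ is delineable on $c$.
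\end{proof}

The next theorem takes the place of Theorem 3 of \cite{BDEMW13}. That result assumes order-invariance but concludes only sign-invariance for the polynomials other than the ECs. Here hypothesis and conclusion are of the same kind, so the theorem can be iterated.

\begin{theorem}\label{thm:proj}
Let $\cV$ be a family in $\C^j$, and let $c\subseteq\R^{j-1}$ be connected, semi-algebraic and $\Proj(\cV)$-invariant. Then every member of $\cV$ is delineable on $c$ or is a curtain over $c$. Any two sections of delineable members are equal or disjoint, and every cell of the stack which they define is $\cV$-invariant.
\end{theorem}

\begin{proof}
Lemma \ref{lem:del} gives the first statement, and gives it for all of $\cV^\times$.

Suppose that sections $\theta$ of $V$ and $\theta'$ of $V'$ share a point. This point lies on a component $Z$ of $V\cap V'$. As $Z\subseteq V$ it is not a curtain over $c$, so it has a section $\eta$ through the point. Now $\eta$ is connected and lies in the union of the sections of $V$, which are disjoint and closed in $c\times\R$. Thus $\eta=\theta$, and likewise $\eta=\theta'$.

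The sections are semi-algebraic, each being the $r$th real point in the fibres of a variety, so they define a stack. A delineable member meets $c\times\R$ in a union of sections of this stack, and a curtain contains the whole stack. Hence each cell is $\cV$-invariant.
\end{proof}

It remains to choose the first family. Let $X_i$ be a carrier for $\phi_i$ and let $A_i$ be the set of polynomials in $\phi_i$. We keep the central idea of \cite{BDEMW13}, that the polynomials of a formula need only be paired with the constraints of that same formula.

\begin{definition}\label{def:initial}
The {\em initial family} consists of the components $V$ of each $X_i$, together with the components of $V\cap\V(g)$ for $g\in A_i$ (with the same $i$).
\end{definition}

\begin{lemma}\label{lem:truth}
Every $\phi_i$ has constant truth value on any connected set $\sigma\subseteq\R^n$ which is invariant for the initial family.
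\end{lemma}

\begin{proof}
If $\sigma$ misses $X_i$ then $\phi_i$ is false on $\sigma$. Otherwise $\sigma$ lies in a component $V$ of $X_i$. If $g\in A_i$ has a zero on $\sigma$ then $\sigma$ meets, and so lies in, a component of $V\cap\V(g)$. If $g$ has no zero on $\sigma$ then its sign is constant by connectedness. So every $g\in A_i$ has constant sign on $\sigma$.
\end{proof}

\subsection{Worked Example}
\label{subsec:ex2}

For the formula of Section \ref{subsec:ex1} we use the carrier $V=\V(f)$. The initial family consists of $V$ and the surfaces
\[
V_1=\V(w-z,\ x+yz),\qquad V_2=\V(w+z-2,\ x+2y-yz).
\]
The only new intersection is the line $V_1\cap V_2=\V(x+y,\ z-1,\ w-1)$.

For $Z=V$ we have $W=\C^3$ and $B=\V(y)$. On this plane $q_Z=f^2$ is truncated to $x^2$, which gives the line $\V(x,y)$. There $q_Z$ is nullified and the process stops. For $V_1$ and $V_2$ we take $x_I=(y,z)$, and for their intersection $x_I=(y)$. In these three cases $B$ is empty. The projection is therefore
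\[
\{\ \C^3,\ \ \V(y),\ \ \V(x,y),\ \ \V(x+yz),\ \ \V(x+2y-yz),\ \ \V(x+y,\ z-1)\ \}.
\]
The first five members contain the $z$-axis. The last meets it only at $(0,0,1)$, the point at which it had to be divided.

\section{The Algorithm}
\label{sec:alg}

\subsection{Algorithm Description and Proof}

Algorithm \ref{alg} applies $\Proj$ repeatedly and then lifts in the usual way. Projection needs only elimination, irreducible decomposition and subresultants, all of which are effective.

\begin{algorithm}[ht]
\caption{TTICAD from carriers}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{QFFs $\Phi=\{\phi_i\}_{i=1}^t$ in $x_1,\dots,x_n$, and a carrier $X_i$ for each.}
\Output{A TTICAD for $\Phi$, given by cell indices and sample points.}
$\cV_n\leftarrow$ the initial family (Definition \ref{def:initial})\;
\For{$j=n,\dots,2$}{$\cV_{j-1}\leftarrow\Proj(\cV_j)$\;}
$\mathcal{D}_0\leftarrow\{\R^0\}$\;
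\For{$j=1,\dots,n$}{
$\mathcal{D}_j\leftarrow\emptyset$\;
\For{each cell $c\in\mathcal{D}_{j-1}$, with sample point $\alpha$}{
Find the real roots of those $q_V(\alpha,x_j)$, $V\in\cV_j$, which are not the zero polynomial\;
Add to $\mathcal{D}_j$ the stack over $c$ given by these roots, sampling each sector at a rational value of $x_j$\;
}
}
\Return $\mathcal{D}_n$\;
\end{algorithm}

\begin{theorem}\label{thm:correct}
For every list $\Phi$ and every choice of carriers, Algorithm \ref{alg} returns a TTICAD for $\Phi$.
\end{theorem}

\begin{proof}
We show by induction that $\mathcal{D}_j$ is a CAD with $\cV_j$-invariant cells. For $j=1$ this holds because each member of $\cV_1$ is finite or equal to $\C$. For $j>1$, Theorem \ref{thm:proj} applies to every $c\in\mathcal{D}_{j-1}$. A member $V$ is a curtain over $c$ exactly when $q_V(\alpha,x_j)$ is the zero polynomial. Otherwise the real roots of that polynomial are the values at $\alpha$ of the sections of $V$. So the algorithm builds the stack of Theorem \ref{thm:proj}, which completes the induction. Lemma \ref{lem:truth} now applies to each cell of $\mathcal{D}_n$.
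\end{proof}

\subsection{Choosing the Carriers}
\label{subsec:carriers}

The complex variety of the ECs may have larger dimension than its set of real points, and a formula with few solutions may have no explicit EC. We now construct carriers whose dimension is the real one. Singly exponential degree bounds for such varieties are due to Roy and Vorobjov \cite{RV02}. We need a bound in each dimension separately, which we derive from the standard deformation of the critical point method \cite{BPR06}.

\begin{lemma}\label{lem:limit}
Let $F$ be a finite set of integral polynomials of degree at most $d$, with real zero set $R$, and let $I\subsetneq\{1,\dots,n\}$. There is a variety $X_I(F)$, of dimension at most $|I|$ and degree at most $(2d+2)^{n-|I|}$, which contains every $\xi\in R$ that is isolated in $R\cap\{x_I=\xi_I\}$.
\end{lemma}

\begin{proof}
Put $Q=\sum_{f\in F}f^2$. With a new variable $\varepsilon$, consider in $\C^{n+1}$ the equations
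\[
\partial Q/\partial x_l+\varepsilon x_l^{2d+1}=0\qquad(l\notin I).
\]
Let $Y$ be the union of those components of their zero set which do not lie in $\{\varepsilon=0\}$, and put $X_I(F)=Y\cap\{\varepsilon=0\}$, regarded as a subset of $\C^n$. B\'ezout's inequality gives the degree bound. For fixed $x_I$ and fixed $\varepsilon\ne0$ the equations have leading forms $\varepsilon x_l^{2d+1}$, and so have finitely many solutions. Hence $\dim Y\le|I|+1$ and $\dim X_I(F)\le|I|$.

Let $\xi$ be as in the statement. In the real subspace $\{x_I=\xi_I\}$ take any closed ball about $\xi$ in which $\xi$ is the only zero of $Q$. For all small $\varepsilon>0$ the function $Q+\varepsilon\sum_{l\notin I}x_l^{2d+2}/(2d+2)$ is smaller at $\xi$ than anywhere on the boundary of the ball. It therefore has an interior minimum $\xi'$, and $(\xi',\varepsilon)\in Y$. The ball may be arbitrarily small and $Y$ is closed, so $(\xi,0)\in Y$.
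\end{proof}

\begin{lemma}\label{lem:carrier}
Let $k<n$ and let the polynomials of the QFF $\phi$ have degree at most $d$. In each of the following cases $\phi$ has a carrier $X$ of dimension at most $k$ with
\[
\deg_eX\le\omega\,2^n(2d+2)^{n-e}\qquad(0\le e\le k).
\]
\begin{enumerate}[label=(\alph*)]
\item The explicit ECs of $\phi$ have a common real zero set of dimension at most $k$, and $\omega=1$.
\item $\phi$ involves at most $m$ polynomials, its solution set has dimension at most $k$, and $\omega=(1+md)^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a semi-algebraic set of dimension at most $k$. Call $\xi\in S$ {\em good} if it is isolated in $S\cap\{x_I=\xi_I\}$ for some $I$ with $|I|\le k$. We claim that good points are dense in $S$.

Take a CAD in which $S$ is a union of cells, and an open ball $O$ which meets $S$. Among the cells of $S$ meeting $O$, let $c$ have the largest dimension. For any other such cell $c'$, the set $c\cap\overline{c'}$ lies in $\overline{c'}\setminus c'$ (Euclidean closure), and so has dimension less than $\dim c$. Hence $c\cap O$ has a point $\xi$ near which $S$ coincides with $c$. Let $I$ be the set of levels at which $c$ arises as a sector. Then $|I|=\dim c\le k$ and the projection to $x_I$ is injective on $c$. So $\xi$ is good, proving the claim.

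In case (a), let $F$ be the set of EC polynomials and $S$ their real zero set. By Lemma \ref{lem:limit} the closed set $X=\bigcup_{|I|\le k}X_I(F)$ contains the good points, and so contains $S$.

In case (b), let $S$ be the solution set. For $\xi\in\R^n$ let $F_\xi$ be the set of polynomials of $\phi$ which vanish at $\xi$. The others have constant sign near $\xi$. So if $\xi\in S$ then near $\xi$ the real zero set of $F_\xi$ lies in $S$. A good point $\xi$ therefore lies in $X_I(F_\xi)$ for some $I$ with $|I|\le k$. We let $X$ be the union of the $X_I(F_\xi)$ over all such $I$ and all the sets $F_\xi$, of which there are at most $\omega$ by Theorem \ref{thm:heintz}(d).

In both cases a component of $X$ of dimension at least $e$ is a component of some $X_I(F)$ with $|I|\ge e$, which gives the bound.
\end{proof}

\section{Complexity Results}
\label{sec:complexity}

\subsection{The Number of Cells}

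Throughout this subsection $0\le k<n$, and the degrees of the polynomials in each $A_i$ sum to at most $\mu$. We assume that for some $D\ge1$ the carriers satisfy
\begin{equation}\label{eq:hyp}
\dim X_i\le k\quad\text{and}\quad\sum_{i=1}^t\deg_eX_i\le D^{k+1-e}\quad(0\le e\le k).
\end{equation}
Put $M=D+\mu$ and $\kappa=5n^2$, and define
\[
u_k=D,\qquad u_{k-r}=\kappa^{2^r-1}(DM)^{2^{r-1}}\quad(1\le r\le k).
\]
Thus $u_{k-1}=\kappa DM\ge\kappa u_k^2$, and $u_e=\kappa u_{e+1}^2$ for $e<k-1$. The next lemma shows that degrees are squared only when the dimension drops, and not each time a variable is eliminated.

\begin{lemma}\label{lem:degrees}
All members of the families $\cV_j^\times$ have dimension at most $k$, and $\deg_e\cV_j^\times\le u_e$ for $1\le j\le n$ and $0\le e\le k$.
\end{lemma}

\begin{proof}
No operation raises dimension. We prove the bound for all $j$ at once, by downward induction on $e$.

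A member of $\cV_n$ of dimension $k$ is a component of a carrier. A member of $\cV_j^\times\setminus\cV_j$ is a proper subvariety of each of the two members that produced it, so has smaller dimension than both. By Lemma \ref{lem:strdeg}, a member of $\cV_{j-1}$ of dimension $k$ must be the closure of the projection of a member of $\cV_j$ of dimension $k$. So the case $e=k$ follows from \eqref{eq:hyp} and Theorem \ref{thm:heintz}(b).

Let $e<k$, so that $n\ge2$ and $\kappa\ge8$. By \eqref{eq:hyp} and B\'ezout's inequality,
\begin{equation}\label{eq:d1}
\deg_e\cV_n\le D^{k+1-e}+\mu D^{k-e}=D^{k-e}M\le(DM)^{2^{k-e-1}}\le u_e/\kappa .
\end{equation}
A member of $\cV_j^\times\setminus\cV_j$ of dimension at least $e$ comes from two members of dimension at least $e+1$. Hence
\begin{equation}\label{eq:d2}
\deg_e\cV_j^\times\le\deg_e\cV_j+u_{e+1}^2 .
\end{equation}
For $s>e$, the degrees of the members of $\cV_j^\times$ of dimension $s$ sum to at most $u_s$. So Lemma \ref{lem:strdeg} and Theorem \ref{thm:heintz}(b) give
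\[
\deg_e\cV_{j-1}\le\deg_e\cV_j^\times+\frac n7\sum_{s=e+1}^k a_s,\qquad\text{where }a_s=(8u_s^2)^{s-e}.
\]
For $s\ge e+2$ we have $u_{s-1}\ge8u_s^2$ and $2(s-1-e)\ge s-e$, and so $a_{s-1}\ge8a_s$. The sum is therefore at most $\frac87a_{e+1}=\frac{64}7u_{e+1}^2$, giving
\begin{equation}\label{eq:d3}
\deg_e\cV_{j-1}\le\deg_e\cV_j^\times+2n\,u_{e+1}^2 .
\end{equation}
Starting from \eqref{eq:d1} and using each of \eqref{eq:d2} and \eqref{eq:d3} at most $n$ times, we find
\[
\deg_e\cV_j^\times\le u_e/\kappa+3n^2u_{e+1}^2\le(1+3n^2)\,u_e/\kappa\le u_e .\qedhere
\]
\end{proof}

Multiplying the largest stack sizes over the $n$ levels would lose a factor of about $n$ in the exponent. We instead count all the sample points together.

\begin{theorem}\label{thm:count}
Under \eqref{eq:hyp}, the number of cells returned by Algorithm \ref{alg} is at most \eqref{eq:main}.
\end{theorem}

\begin{proof}
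The cells do not depend on the sample points, so we may choose these afresh, level by level. At level $j$ take a rational $\varepsilon_j>0$ smaller than every gap between sections over the finitely many sample points of level $j-1$. Sample each sector at distance $\varepsilon_j$ from an adjacent section, or at $x_j=0$ if its stack has no sections.

Let the family $\mathcal{T}_j$ consist of $\cV_j$, the translates of its members by $\pm\varepsilon_j$ along the $x_j$-axis, and the hyperplane $x_j=0$ of $\C^j$. Then $\deg_e\mathcal{T}_j\le3u_e+1$ for $e\le k$. For each sample point $\xi\in\R^n$ and each $j$, there is some $T_j\in\mathcal{T}_j$ which contains $(\xi_1,\dots,\xi_j)$ and has a finite fibre over $(\xi_1,\dots,\xi_{j-1})$. (A fibre is finite or all of $\C$, so it is finite when it has finitely many real points.)

Attach to $\xi$ a chain of irreducible varieties $Y_{n+1}\supseteq\cdots\supseteq Y_1$ as follows. Put $Y_{n+1}=\C^n$, and let $Y_j$ be a component through $\xi$ of $Y_{j+1}\cap(T_j\times\C^{n-j})$. We claim that
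\begin{equation}\label{eq:dim}
\dim Y_j\le\dim T_j .
\end{equation}
Indeed, let $\xi'\in Y_j$ be close to $\xi$ and have the same first $j$ coordinates. The finite fibres of $T_{j+1},\dots,T_n$ force in turn $\xi'_{j+1}=\xi_{j+1},\dots,\xi'_n=\xi_n$. So $\xi$ is isolated in its fibre under the projection $Y_j\to T_j$. As $Y_j$ has pure dimension, the theorem on fibre dimensions gives \eqref{eq:dim}. In particular $Y_1$ is finite, since $T_1$ is.

Let $\mathcal{Y}$ be the family of all varieties occurring in the chains of all the sample points. Each sample point lies on a finite member, so the number of cells is at most $\deg_0\mathcal{Y}$.

If $\dim Y_j>k$ then by \eqref{eq:dim} each of $T_j,\dots,T_n$ is the added hyperplane, so that $Y_j=\C^{j-1}\times\{0\}$. Hence $\deg_{k+1}\mathcal{Y}\le n$.

Now let $Y\in\mathcal{Y}$ have dimension $e\le k$. In a chain containing $Y$, take the largest $j$ with $Y_j=Y$. Then $j\le n$, $\dim Y_{j+1}\ge e+1$ and, by \eqref{eq:dim}, $\dim T_j\ge e$. Summing B\'ezout's inequality over all possible $j$, $Y_{j+1}$ and $T_j$ gives
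\[
\deg_e\mathcal{Y}\le\big(1+n(3u_e+1)\big)\deg_{e+1}\mathcal{Y}\le5n\,u_e\deg_{e+1}\mathcal{Y}.
\]
Therefore
\[
\deg_0\mathcal{Y}\le n\prod_{e=0}^k5n\,u_e\le\prod_{e=0}^k\kappa u_e=\kappa^{2^{k+1}-1}D\,(DM)^{2^k-1},
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{A Matching Lower Bound}

We use one property of a CAD. If $T\subseteq\R^j$ is a union of cells, then the cardinality of the fibre of $T$ is constant on each cell of the induced CAD of $\R^{j-1}$.

For each binary word $v$ of length $j-1$ we define a linear form $\sigma_v$ in $x_1,\dots,x_j$, in which $x_j$ has coefficient $1$. The empty word has the form $x_1$, and for $v$ of length $j-2$ we put
\[
\sigma_{v0}=x_j,\qquad\sigma_{v1}=x_j+\sigma_v .
\]
Then the hyperplanes $\sigma_{v1}=\gamma$ and $\sigma_{v0}=\gamma'$ are distinct, and they meet over the hyperplane $\sigma_v=\gamma-\gamma'$.

\begin{lemma}\label{lem:double}
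Let $k\ge1$. Suppose a finite non-empty set $\Gamma_v\subset\R$ is given for each word $v$ of length $k-1$. For shorter words let $\Gamma_v$ be the set of differences $\Gamma_{v1}-\Gamma_{v0}$. Let $H\subset\R^k$ be a finite union of hyperplanes which includes $\sigma_v=\gamma$ whenever $|v|=k-1$ and $\gamma\in\Gamma_v$. Then any CAD of $\R^k$ in which $H$ is a union of cells has at least $\prod_{j=1}^k\max_{|v|=j-1}|\Gamma_v|$ open cells.
\end{lemma}

\begin{proof}
For $k=1$ the points of $H$ are cells and the result is clear. Let $k>1$, and let $N$ be the number of hyperplanes of $H$ which are graphs over $\R^{k-1}$. Then $N\ge|\Gamma_v|$ for all $v$ of length $k-1$.

Let $H'\subset\R^{k-1}$ be the set over which the fibre of $H$ does not have exactly $N$ points. It is a union of cells of the induced CAD. It is also a finite union of hyperplanes, namely those over which two of the graphs meet and the projections of the vertical hyperplanes of $H$. These include $\sigma_v=\gamma$ for $|v|=k-2$ and $\gamma\in\Gamma_v$, so the lemma applies to $H'$ by induction. An open cell of the induced CAD cannot lie in $H'$ and so is disjoint from it. Its stack thus has at least $N$ sections, and more than $N$ open cells.
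\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le k<n$ and $t,m,d\ge1$, and put $D_0=td^{n-k}$. Let $K=2^{k+1}$ if $t\ge2^k$, and $K=2^{(k+1)(n-k+1)}$ otherwise. There is a list of format $(t,m,d,k)$ for which every TTICAD has at least
\[
(2K)^{-(2^{k+1}-1)}\,D_0^{2^k}\,(D_0+md)^{2^k-1}
\]
cells.
\end{theorem}

\begin{proof}
For $k=0$ take $t$ formulae defining disjoint grids of $d^n$ points. Now let $k\ge1$, and put $\ell=n-k$ and $J=2^k$. If $t,d,md<J$ then $D_0+md\le2K$ and there is nothing to prove, so we exclude this case.

All the numbers chosen below are to be distinct powers of $3$. A sum of such powers with coefficients in $\{-1,0,1\}$ determines its coefficients.

Put $y_s=x_{k+s}-x_{k+s+1}$ for $1\le s<\ell$ and $y_\ell=x_n$, so that $\sum_sy_s=x_{k+1}$. A {\em block} of size $d'$ for a word $v$ of length $k$ consists of sets $C_1,\dots,C_\ell$ of $d'$ numbers each, together with the polynomials
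\[
F_1=\prod_{\gamma\in C_1}(y_1+\sigma_v-x_{k+1}-\gamma),\qquad
F_s=\prod_{\gamma\in C_s}(y_s-\gamma)\quad(2\le s\le\ell).
\]
Note that $\sigma_v-x_{k+1}$ involves only $x_1,\dots,x_k$. So the common zeros of the $F_s$ form finitely many graphs of affine maps on $\R^k$. Their projections to $\R^{k+1}$ are the $(d')^\ell$ hyperplanes $\sigma_v=\gamma$ with $\gamma\in C_1+\cdots+C_\ell$. We call these $\gamma$ the {\em values} of the block.

We choose the ECs, and a set $E_v$ for each word of length $k$, in one of three ways.
\begin{enumerate}
\item If $t\ge J$, each word receives $\lfloor t/J\rfloor$ formulae. The ECs of each are the polynomials of its own block of size $d$ for that word. Let $E_v$ be the set of all values of the blocks for $v$.
\item If $t<J\le d$, each word $v$ receives one block of size $\lfloor d/J\rfloor$, with set of values $E_v$. There is a single formula, whose $s$th EC is the product of the $J$ polynomials $F_s$.
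\item If $t,d<J\le md$, there is a single formula, with ECs $x_{k+1}=\cdots=x_n=0$. Let $E_v=\{0\}$ if $v$ ends in $0$, and $E_v=\emptyset$ otherwise.
\end{enumerate}
In every case the zeros of the ECs form finitely many graphs of affine maps on $\R^k$. Let $\mathcal{L}$ be the set of hyperplanes of $\R^{k+1}$ onto which these project. It includes $\sigma_v=\gamma$ for all $\gamma\in E_v$.

Next, for each word $v$ of length $k-1$ take a set $G_v$ of $\lfloor md/J\rfloor$ further numbers. Let $\mathcal{G}$ be the set of hyperplanes $\sigma_{v1}=\gamma$ with $\gamma\in G_v$. It is disjoint from $\mathcal{L}$ by the choice of numbers. Multiplying their equations in groups of at most $d$ gives at most $m$ polynomials $g$. We conjoin all the conditions $g\ne0$ to every formula. The resulting list has format $(t,m,d,k)$.

Take any TTICAD for this list. The projection to $\R^{k+1}$ of the union of the solution sets is $T=\bigcup\mathcal{L}\setminus\bigcup\mathcal{G}$, which is therefore a union of cells at that level. Let $H\subset\R^k$ be the set over which the fibre of $T$ has fewer than $|\mathcal{L}|$ points. It is a union of cells. It is also the finite union of the hyperplanes over which a member of $\mathcal{L}$ meets another member of $\mathcal{L}\cup\mathcal{G}$. So Lemma \ref{lem:double} applies with
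\[
\Gamma_v=(E_{v1}\cup G_v)-E_{v0}\qquad(|v|=k-1).
\]
The numbers $N_0=|E_{v0}|$ and $N_1=|E_{v1}|+|G_v|$ are positive and independent of $v$. In every subtraction the two sets involve different powers of $3$, so all the differences are distinct. Hence $|\Gamma_v|=(N_0N_1)^{2^{k-j}}$ for $|v|=j-1$, and there are at least $(N_0N_1)^{2^k-1}$ open cells in $\R^k$. Each misses $H$, so its stack has at least $|\mathcal{L}|\ge N_0$ sections. The TTICAD thus has at least $N_0^{2^k}N_1^{2^k-1}$ cells.

Finally, use $\lfloor z\rfloor\ge z/2$ for $z\ge1$. In the first two cases $|E_v|\ge\max(1,D_0/K)$, and so $N_1\ge1+\lfloor md/J\rfloor\ge md/J$. In the third $D_0\le K$ and $N_1\ge\max(1,md/2J)$. So in all cases $N_0\ge D_0/K$ and $N_1\ge\max(D_0,md)/K\ge(D_0+md)/2K$, and the bound follows.
\end{proof}

\subsection{Running Time}

We use two published algorithms. Each takes $s$ integral polynomials in $n$ variables, of degree at most $\Delta$ (where $\Delta\ge2$) and with coefficients of length at most $\tau$.
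\begin{enumerate}[label=(\Alph*)]
\item Chistov and Grigoriev \cite{Chistov86,Grigoriev86} compute the components of the zero set in time polynomial in $s$, $\tau$ and $\Delta^{n^2}$. Each is given by a {\em generic point}: its function field, presented as a simple extension of a rational function field over $\Q$, together with the images of the coordinates. These data have degree $\Delta^{O(n)}$ and coefficient length at most $\tau\Delta^{n^{O(1)}}$.
\item The algorithm of \cite[Chapter 13]{BPR06} computes a point in each connected component of each realisable sign condition, and the signs there, in time $\tau^{O(1)}(s\Delta)^{O(n)}$. The points are given by real univariate representations of degree $\Delta^{O(n)}$ and coefficient length $\tau\Delta^{O(n)}$.
\end{enumerate}

\begin{theorem}\label{thm:time}
Under the hypotheses of Theorem \ref{thm:main}(iii), Algorithm \ref{alg} with the carriers of Lemma \ref{lem:carrier}(b) produces $(2tmd)^{O(n2^k)}$ cells. The whole computation, including the carriers, can be done in $L^{O(1)}(2tmd)^{2^kn^{O(1)}}$ bit operations.
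\end{theorem}

\begin{proof}
The carriers satisfy \eqref{eq:hyp} with $D=t(1+md)^n2^n(2d+2)^{n-k}$, because $2d+2\le D$. Also $\mu\le md$, so Theorem \ref{thm:count} gives the cell count. By Lemma \ref{lem:degrees} we can fix $\Delta=(2tmd)^{O(n2^k)}$ which exceeds $2^n$, the number of cells, the size of each $\cV_j^\times$, and the degree of every variety and polynomial used in Section \ref{subsec:operator} and Lemma \ref{lem:limit}.

Call a step {\em cheap} if, on coefficients of length $\tau$, it takes time $\tau^{O(1)}\Delta^{n^{O(1)}}$ and returns coefficients of length $\tau\Delta^{n^{O(1)}}$. Our calls to (A) and (B) are cheap. So are rational linear algebra in dimension $\Delta^{n^{O(1)}}$ and the computation of subresultants.

We store an irreducible variety $Z$ as a generic point together with a basis for the space $\mathcal{I}_\Delta(Z)$ of polynomials of degree at most $\Delta$ which vanish on $Z$. The basis is found by substituting the generic point into a polynomial with unknown coefficients and solving a linear system. It defines $Z$ by Theorem \ref{thm:heintz}(c), so the input to (A) always has degree at most $\Delta$. The following are then cheap.
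\begin{itemize}
\item Finding the components of an intersection, by (A).
\item Testing whether a polynomial vanishes on $Z$, by substituting the generic point. This also tests inclusions between varieties.
\item Finding the closure of a coordinate projection. By Theorem \ref{thm:heintz}(b,c) it is defined by the elements of $\mathcal{I}_\Delta(Z)$ in the relevant variables. This yields $W$, $I$ and the $p_l$.
\item Finding $q_Z$. We use a basis of $\mathcal{I}_{\delta'}(Z)$ for the least $\delta'$ such that this space defines $Z$, which is tested by (A). Then $\delta'\le\deg Z$.
\end{itemize}
The sets $F_\xi$ in Lemma \ref{lem:carrier} are listed by (B). Hence the carriers and all the $\cV_j$ are obtained in $\Delta^{O(1)}$ cheap steps. Within one projection the steps are nested to depth $O(k+1)$, so the total depth is $O(n^2)$. As coefficient length grows only linearly in each step, it never exceeds $L\Delta^{n^{O(1)}}$.

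In lifting, a sample point $\alpha\in\R^{j-1}$ is an isolated real zero of a sum of $j-1$ non-negative polynomials. The $l$th is $(x_l-\alpha_l)^2$ if level $l$ is a sector, and is the relevant $q_V$ if it is a section. Let $V\in\cV_j$ be such that $q_V(\alpha,x_j)$ is not the zero polynomial, and add $q_V$ to this sum. The real points of $V$ over $\alpha$ are isolated zeros of the result, so they appear in the output of (B). Testing for the zero polynomial, selecting these points and sorting them are sign determinations and comparisons of real algebraic numbers, which take polynomial time. By the root separation bound \cite[Chapter 10]{BPR06}, choosing rational sample values between them is also cheap. Lifting thus takes $\Delta^{O(1)}$ cheap steps nested to depth $O(n)$, and the total time is $L^{O(1)}\Delta^{n^{O(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The output is always a TTICAD by Theorem \ref{thm:correct}. The hypothesis of (i) implies \eqref{eq:hyp}, so (i) follows from Theorem \ref{thm:count}. Part (iii) is Theorem \ref{thm:time}, and the lower bound in (ii) is Theorem \ref{thm:lower}.

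For the upper bound in (ii), the carriers of Lemma \ref{lem:carrier}(a) satisfy \eqref{eq:hyp} with
\[
D=t\,2^n(2d+2)^{n-k}\le8^n\,td^{n-k}.
\]
Having found them, replace the ECs of each formula by the equivalent single equation $\sum f^2=0$. Then $\mu\le(m+2)d\le3md$, and Theorem \ref{thm:count} gives the bound.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Theorem \ref{thm:proj} extends the reduced projection of \cite{BDEMW13} to any number of constraints and to every level, with no condition on the input. It leads to TTICADs whose size is doubly exponential only in the real dimension $k$ of the solution sets. Neither imprimitive constraints nor nullification affects this. For lists of format $(t,m,d,k)$ the worst case is determined up to a factor depending on $n$. As one parameter grows with the others fixed, the exponent is $2^{k+1}-1$ for $t$, $2^k-1$ for $m$, and $(n-k)(2^{k+1}-1)$ for $d$.

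These results are theoretical. The algorithm has not been implemented, and irreducible decomposition is costly, so we do not claim an advantage on small well-oriented problems. Formulae with full-dimensional solution sets are handled correctly, using the carrier $\C^n$, but Theorem \ref{thm:main} gives no bound for them.

\subsection{Future Work}

Three questions remain open.
\begin{itemize}
\item Is a factor $n^{\Omega(2^k)}$ needed in \eqref{eq:main}? In our proof it comes from allowing the worst case at all $n$ levels at once.
\item Do the algorithms of \cite{BCDEMW14} or \cite{Chen23} satisfy similar bounds, perhaps after small changes?
\item Can the running time be made polynomial in the input length and the bound \eqref{eq:main}, using a more compact representation of varieties?
\end{itemize}

\end{document}
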